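# The Price of the Manipulation Postulate in Fluctuating Equilibria

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when a causal network predicts the effects of manipulating a system that keeps fluctuating at equilibrium. The system is an ergodic continuous-time Markov process whose mechanisms have independent noise. Its dynamics are otherwise arbitrary. We prove that no network with an arc is exactly right, even for manipulations of single variables. A recursive model with latent confounders can be right only if it confounds every direct effect. We then determine the price of being approximately right. For a generic discrete network of depth $d$, the smallest ratio of time scales compatible with error $\varepsilon$ is $\Theta(\varepsilon^{-d})$. Exponential growth in the depth persists when the mechanisms have arbitrarily many hidden states, unless they have long memories or finely tuned speeds.

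## 1 Introduction

Causal networks are often fitted to snapshots of a running system, such as single measurements of many cells or many patients. The network is then used to predict where the system will settle when some of its variables are held fixed. Dash and Druzdzel [2002] named the assumption behind this step the *Manipulation Postulate*, and exhibited a class of feedback systems that violate it. They traced the violations to the time scale and the resolution of the model. They also asked for necessary and sufficient conditions for the postulate, and whether coarse temporal information could replace a full time series.

The theory that followed [Dash, 2005; Mooij *et al.*, 2013; Bongers *et al.*, 2018; Blom and Mooij, 2023; Mooij, 2026] mostly treats an equilibrium as a rest point. The error terms vary between units, but are eventually constant within each unit. In that setting many systems obey the postulate.

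In this paper the noise keeps acting, so that an equilibrium is a stationary distribution. The violations then cease to be a special class. Our results are as follows.

1. If the model includes the whole state of the system, every network with an arc violates the postulate (Theorem 1).
2. If the dynamics follow the graph, the error has the order of the largest ratio of the speed of a cause to the speed of its direct effect, capped at one (Theorem 2).
3. For a generic network, no other dynamics avoid this separation of speeds. It is needed along every arc, so the range of time scales is exponential in the depth. We find the exact exponent (Theorems 3 and 4).
4. Hidden states can make any network exact, but only at exceptional speeds. Without tuning or long memory, an exponential bound remains (Theorems 5 and 6).

The closest earlier work is that of Lauritzen and Richardson [2002]; see also [Teh *et al.*, 2026]. They justify chain graph interventions by equilibrating the components of the graph one after another. That slow causes and fast effects *suffice* goes back to Simon and Ando [1961] and Iwasaki and Simon [1994]. Our main contribution is the converse, over all dynamics.

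Several warnings are also known. Time lags bias cross-sectional estimates [Gollob and Reichardt, 1987]. Snapshots generally lack the conditional independences of the dynamic graph [Nodelman *et al.*, 2002; Aalen *et al.*, 2016; Boege *et al.*, 2025]. Desai *et al.* [2026] study fluctuations in perfectly adapted systems, while Lorch *et al.* [2024] and Boeken and Mooij [2026] use the stochastic process itself as the causal model. To our knowledge, none of this excludes the possibility that *some* suitably designed dynamics obey a given network, or bounds what such dynamics must cost. Our starting point is that the flows produced by two halves of a stationary system cancel. This idea comes from the thermodynamics of information [Allahverdyan *et al.*, 2009; Horowitz and Esposito, 2014].

Section 2 states the postulate, and Section 3 gives two examples. Section 4 defines the dynamic models. Section 5 contains the theorems, and Section 6 discusses their scope.

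We use the following notation. The variables are indexed by $V=\{1,\dots,n\}$, the parents of $j$ are $\mathrm{Pa}(j)$, and $-S$ means $V\setminus S$. We drop the braces from singletons. Measures are row vectors, $\langle\mu,g\rangle=\sum_x\mu(x)g(x)$, and $\|\mu\|=\sum_x|\mu(x)|$. Total variation distance is half of this norm. A marginal of $\mu$ is written $\mu(x_S)$.

## 2 Causal Networks and Causal Reasoning

### 2.1 Causal Networks

Unless stated otherwise, each variable has a finite range with at least two values.

**Definition 1 (causal network)** *A causal network is a directed acyclic graph on $V$ together with positive conditional probabilities $k_j(x)=k_j(x_j\mid x_{\mathrm{Pa}(j)})$. The arc $i\to j$ is present only if $k_j$ actually depends on $x_i$. The depth of the network is the number of arcs on a longest directed path.*

We number the variables so that parents precede their children.

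**Definition 2 (strict network)** *For $\kappa,\delta>0$, a network is $(\kappa,\delta)$-strict if every $k_j\ge\kappa$, and $|k_j(x)-k_j(y)|\ge\delta$ whenever $x$ and $y$ differ in a single coordinate that is a parent of $j$.*

On a given graph, every network outside a finite union of hyperplanes is strict for some $\kappa$ and $\delta$.

### 2.2 Causal Reasoning

We use the postulate in its quantitative form, in which a manipulation leaves the other conditional distributions intact.

**Postulate 1 (Manipulation Postulate)** *If the variables in $S$ are held at $x_S$, the equilibrium distribution of the remaining variables is*
$$p_S(x)=\prod_{j\notin S}k_j(x).$$

We write $p=p_\emptyset$. Note that $p=k_jp_j$ for every $j$.

## 3 Two Violations of the Postulate

### 3.1 The Ideal Gas With a Fluctuating Temperature

The coarse ideal gas model of Dash and Druzdzel has an arc from the temperature to the height of the piston, and it obeys the postulate. Now let both quantities fluctuate. Write $X$ and $Y$ for their deviations from the mean, and take the stable linear dynamics
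$$dX=-\lambda_1(X-uY)\,dt+\sigma_1\,dW_1,\qquad dY=-\lambda_2(Y-bX)\,dt+\sigma_2\,dW_2,$$
with independent noises. Holding $X$ at $x$ gives $Y$ the mean $bx$. Holding $Y$ at $y$ gives $X$ the mean $uy$. Stationarity of $E[XY]$ gives
$$\lambda_1\big(\mathrm{Cov}(X,Y)-u\,\mathrm{Var}\,Y\big)+\lambda_2\big(\mathrm{Cov}(X,Y)-b\,\mathrm{Var}\,X\big)=0.$$

The model $X\to Y$ asserts that $u=0$ and that the second bracket vanishes. Together these force $b=0$. If only $u=0$, the observed regression slope is $b\lambda_2/(\lambda_1+\lambda_2)$. Feedback can restore the slope to $b$, but then pinning the piston changes the temperature.

### 3.2 A Chain of Switches

Consider a chain $X_0\to\cdots\to X_d$ of variables with values in $\{0,1\}$. The first is a fair coin, and each of the others copies its parent with probability $3/4$. Suppose that the switches flip one at a time, at rates that may depend on the whole state. Suppose also that the chain predicts every manipulation to within $\varepsilon$ in total variation.

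Hold everything except two neighbors $X\to Y$, and let $\pi$ be their equilibrium distribution. Their four states form a cycle, so the net probability current has the same size $J$ on all four edges. Let $\lambda_X(y)$ be the sum of the two flip rates of $X$ when $Y=y$. Let $r(y)$ be the equilibrium probability of $X=1$ when $Y$ is held at $y$. Then
$$J=\lambda_X(y)\,\big|\pi(1,y)-r(y)\pi(y)\big|,$$
and the same formula holds with the variables exchanged.

According to the chain, the last factor is $\mathrm{Cov}(X,Y)\ge3/32$ for $X$, and zero for $Y$. The true values differ from these by at most $2\varepsilon$. Hence, in every state,
$$(3/32-2\varepsilon)\,\lambda_X\le2\varepsilon\,\lambda_Y .$$

For $\varepsilon=0.001$, each switch must be at least 45 times faster than its parent. If $d=10$ and the last switch relaxes in one second, the first needs a billion years.

## 4 Fluctuating Dynamic Models

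### 4.1 Manipulation and Equilibrium

**Definition 3 (system)** *A system is a continuous-time Markov chain with generator $L=\sum_iL_i$, where*
$$L_ig(x)=\sum_y q_i(x,y)\big(g(y)-g(x)\big)$$
*and $y$ ranges over the states that differ from $x$ in coordinate $i$ alone. We call $L_i$ the mechanism of $i$, and put $q_i(x)=\sum_yq_i(x,y)$ and $L_S=\sum_{i\in S}L_i$.*

These are the continuous time Bayesian networks of Nodelman *et al.* [2002]. Mechanisms driven by independent Poisson clocks never jump simultaneously, so they have this form. The rates may depend on all the variables and need not respect any graph.

Manipulating $S$ deletes the mechanisms in $S$ and fixes $x_S$. We assume throughout that the system is *ergodic*: every manipulation, including the empty one, has a unique stationary distribution. We write $\pi_S(x)$ for the stationary probability of $x_{-S}$ when $S$ is held at $x_S$, and $\pi=\pi_\emptyset$. Thus
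$$\langle\pi_S,L_{-S}\,g\rangle=0\qquad\text{for every }g.\tag{1}$$

**Definition 4 (error)** *The error of a network on $S$ is the largest total variation distance between $\pi_S$ and $p_S$ over the held values $x_S$. The network is exact on $S$ if this error is zero.*

Theorem 1 also covers *diffusions* on $\mathbb R^n$, for which $L_i=v_i(x)\partial_i+\frac12\sigma_i(x)^2\partial_i^2$. For these we assume continuous coefficients of at most linear growth, $\sigma_i>0$, and stationary densities $\pi,\pi_1,\dots,\pi_n$ that are positive $C^2$ functions of $x$. Equation (1) then holds, with an integral, for compactly supported $C^2$ functions $g$.

### 4.2 Time Scales

**Definition 5 (range)** *Let $\Lambda=\max_{i,x}q_i(x)$. Let $t_{\rm mix}$ be the first time at which the unmanipulated system is within total variation $1/4$ of $\pi$ from every starting state. The range of the system is $\Lambda t_{\rm mix}$.*

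The range is the time needed to reach equilibrium, measured in units of the fastest mechanism.

### 4.3 Resolution

A model of lower resolution omits the internal states of the mechanisms.

**Definition 6 (hidden states)** *In a system with hidden states, mechanism $i$ has a finite state $(x_i,z_i)$ and a Poisson clock of rate $\theta_i$. At each tick it redraws its state from a kernel $P_i$ that may depend on $x$ and on $z_i$. It is $\alpha$-forgetful if $P_i$ is a mixture in which, with probability $\alpha$, the state is reset to a draw from one fixed distribution.*

Manipulation and ergodicity are defined as before, and $\pi_S$ now denotes the marginal of the visible variables. A mechanism whose error term is frozen in time is not $\alpha$-forgetful for any $\alpha>0$.

## 5 Theorems

Hidden states appear only in Section 5.3.

### 5.1 Exact Prediction

Let $\beta_S=\|\pi-\pi(x_S)\pi_S\|$. This quantity measures the difference between conditioning on $S$ and manipulating $S$.

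**Lemma 1 (reversibility)** *Let $S$ and $T$ partition $V$, and let $\Lambda_T=\max_x\sum_{i\in T}q_i(x)$. Let $d_S(t)$ be the largest total variation distance at time $t$ between two runs of $L_S$ with the same held value $x_T$, and let $\tau_S=\int_0^\infty d_S(t)\,dt$. Then*
$$\beta_T\le2\tau_S\Lambda_T\,\beta_S .$$
*In particular, $\beta_S=0$ if and only if $\beta_T=0$.*

**Proof:** Put $\mu=\pi-\pi(x_S)\pi_S$ and $\nu=\pi-\pi(x_T)\pi_T$. The subtracted measures are stationary for $L_T$ and $L_S$ respectively. Since $\pi L=0$,
$$\nu L_S=\pi L_S=-\pi L_T=-\mu L_T .$$
Both $\nu$ and $\nu L_S$ have zero mass on every slice $x_T=\text{const}$. The kernel $e^{tL_S}$ contracts such measures by the factor $d_S(t)$, which decays exponentially by ergodicity. Hence $\nu=-\int_0^\infty\nu L_Se^{tL_S}dt$, and
$$\|\nu\|\le\tau_S\|\pi L_T\|.\tag{2}$$
Finally, $\|\pi L_T\|=\|\mu L_T\|\le2\Lambda_T\|\mu\|$. □

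Suppose that $S$ contains all its own ancestors, and that a network is exact on $\emptyset$ and on $S$. Then $\beta_S=0$. By the lemma, holding the remaining variables moves $S$ to the distribution $p(x_S\mid x_T)$. So the effects act on their causes. This is the counterpart of the arc reversal found by Dash and Druzdzel, and it needs no hypothesis on the dynamic graph.

The first theorem shows that manipulations of single variables already expose the failure.

**Theorem 1 (impossibility)** *Consider a system or a diffusion with $\pi,\pi_1,\dots,\pi_n$ positive. If each ratio $w_j=\pi/\pi_j$ depends only on $x_1,\dots,x_j$, then $w_j=\pi(x_j)$ for every $j$. In particular, a causal network that is exact on all $S$ with $|S|\le1$ has no arcs.*

**Proof:** We show by induction that $w_j$ depends only on $x_j$. Summing $\pi=w_j\pi_j$ over $x_{-j}$ then gives $w_j=\pi(x_j)$. For an exact network $w_j=k_j$, so the last claim follows.

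Assume the statement for all $i<j$. For such $i$, multiplication by $w_i$ commutes with $L_{-i}$. By (1),
$$\langle\pi,L_{-i}g\rangle=\langle\pi_i,L_{-i}(w_ig)\rangle=0,$$
and therefore $\langle\pi,L_ig\rangle=0$. Put $w=w_j$, $A=\sum_{i<j}L_i$ and $B=\sum_{i>j}L_i$. For all test functions $g$ and $h$ we have
$$\langle\pi_j,\,wAg+(A+B)h\rangle=0.\tag{3}$$

In the finite case, take $g=-2w$ and $h=w^2$. Since $Bh=0$, equation (3) becomes
$$\sum_x\pi_j(x)\sum_{i<j}\sum_yq_i(x,y)\big(w(y)-w(x)\big)^2=0 .$$
So no jump of $A$ changes $w$, and neither does any jump of $B$. For each held value $x_j$, the chain $A+B$ has a unique stationary distribution, which is positive. The chain is thus irreducible, and $w$ depends only on $x_j$.

For a diffusion, let $\chi\ge0$ be smooth with compact support. Take $g=-\chi e^{-w}$ and $h=\chi(1+w)e^{-w}$, and put $\Gamma=\frac12\sum_{i<j}\sigma_i^2(\partial_iw)^2$. The chain rule gives $wAg+Ah=e^{-w}(A\chi-\chi\Gamma)$. Hence (3) becomes
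$$\int\pi_j\,\chi e^{-w}\Gamma=\int\pi_j\,e^{-w}\big(A\chi+(1+w)B\chi\big).$$
Choose $\chi=\psi(x_j)\chi_0(x_{-j}/R)$, where $\chi_0=1$ near the origin. By linear growth, $|A\chi|$ and $|B\chi|$ are at most $C\psi(x_j)$ for all $R\ge1$, and both tend to zero pointwise as $R\to\infty$. The function $\psi\pi_j$ is integrable and $(1+w)e^{-w}\le1$, so the right side tends to zero. Since $\psi$ is arbitrary, Fatou's lemma gives $\Gamma=0$. Thus $\partial_iw=0$ for all $i<j$. □

The first part also applies to the chain graph interventions of Lauritzen and Richardson [2002]. There $w_j$ is the distribution of $x_j$ given the parents of its chain component.

One might try to rescue a recursive model by adding latent confounders. Say that $i$ *acts on* $j$ if $\pi_{-j}$ depends on $x_i$.

**Corollary 1 (confounding)** *Consider a system with all $\pi_S$ positive. Suppose that a recursive structural equation model, with possibly dependent errors, reproduces every $\pi_S$. If $i$ acts on $j$, then the model has the arc $i\to j$, and the errors of $i$ and $j$ are dependent.*

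**Proof:** Without the arc, $\pi_{-j}$ could not depend on $x_i$. Hold all other variables at values for which it does. If the two errors were independent, the model would reduce to a two-variable network with an arc. That network would be exact for the remaining two-variable system, contrary to Theorem 1. □

Suppose that the first arc of a directed path from $X$ to $Y$ is confounded. Then the effect of $X$ on $Y$ is not identifiable from the graph and the observational distribution, because the ends of that arc form a hedge [Shpitser and Pearl, 2006]. So in an exactly correct recursive model, the do-calculus identifies no effect between two variables joined by a chain of direct actions.

### 5.2 Approximate Prediction

We first treat dynamics that follow the graph of the network.

**Theorem 2 (criterion)** *Fix a network with at least one arc. Suppose that each $L_j$ depends only on $x_j$ and $x_{\mathrm{Pa}(j)}$, and is irreducible with stationary distribution $k_j$ for every value of the parents. Let $e(\theta)$ be the largest error, over all manipulations, for the system $\sum_j\theta_jL_j$. There are constants $c,C>0$ such that for all positive speeds $\theta$,*
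$$c\min(1,r)\le e(\theta)\le C\min(1,r),\qquad r=\max_{i\to j}\theta_i/\theta_j .$$

**Proof:** For the lower bound, take an arc $i\to j$. Hold the other variables at values for which $k_j$ depends on $x_i$, and work in the remaining two-variable system. There $\pi_i=k_j$ and $\pi_j=k_i=\pi(x_i)$. Put $D_0=\|p-p(x_j)k_i\|>0$. Then
$$\beta_i=\|\pi-p\|\le2e,\qquad\beta_j=\|\pi-\pi(x_j)k_i\|\ge D_0-4e .$$
Also $\tau_i\Lambda_j=C_0\theta_j/\theta_i$, with $C_0$ independent of $\theta$. Lemma 1 gives $e\ge D_0/(4+4C_0\theta_j/\theta_i)$.

For the upper bound, run any manipulated system in equilibrium, and let $j$ be a free variable. The variables before $j$ evolve autonomously. Let $U$ be the time since a parent of $j$ last jumped. Counting expected jumps gives
$$\Pr(U\le t)\le C_1t\sum_{i\in\mathrm{Pa}(j)}\theta_i .$$
Given the history of the earlier variables, the distribution of $X_j$ is within $C_2e^{-\gamma\theta_jU}$ of $k_j$. Here $C_1$, $C_2$ and $\gamma>0$ depend only on the fixed mechanisms. Moreover,
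$$E\,e^{-\gamma\theta_jU}=\int_0^\infty\gamma\theta_je^{-\gamma\theta_jt}\Pr(U\le t)\,dt\le C_1nr/\gamma .$$
So adjoining $X_j$ to the earlier variables raises the total variation error by $O(r)$. Sum over $j$, and note that $e\le1$. □

Theorem 2 leaves open whether other dynamics could do better. A variable might, for example, watch its grandparents in order to anticipate its parents. The next theorem rules out every such design. Define
$$a_j=\langle p,q_j\rangle,\qquad b_j=\sum_{i\in\mathrm{Pa}(j)}a_i .$$
Under the hypotheses below, the frequency with which $X_j$ changes in the unmanipulated system lies between $(1-\varepsilon)a_j$ and $(1+\varepsilon)a_j$.

**Theorem 3 (separation)** *Take a $(\kappa,\delta)$-strict network of depth $d\ge1$ with at most $\Delta$ parents per variable. Put $K=8\Delta/(\kappa\delta^2)$, and let $0<\varepsilon\le\kappa\delta^2/(10K)$. Consider any system that satisfies one of the following conditions.*

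1. *For all $|S|\le1$ and all $x$, $|\pi_S(x)-p_S(x)|\le\varepsilon p_S(x)$.*
2. *The rates of each mechanism depend on at most $m$ variables, its own included, and the error on every $|S|\le1$ is at most $\kappa^{m+2\Delta+1}\varepsilon$.*

*Then $b_j\le K\varepsilon a_j$ for every $j$, and the range of the system is at least $\frac{\kappa}{16}(K\varepsilon)^{-d}$.*

None of these constants depends on the number of variables.

**Proof:** We begin with an approximate form of (1). Let $|S|\le1$. Let $g$ take values in $[0,1]$ and depend only on a set $W$ of at most $2\Delta+1$ variables. We claim that
$$|\langle p_S,L_{-S}\,g\rangle|\le\frac\varepsilon\kappa\sum_{l\in W\setminus S}a_l.\tag{4}$$
By (1), the left side is at most $\sum_{l\in W\setminus S}|\langle p_S-\pi_S,L_lg\rangle|$. Under condition 1, each term is at most $\varepsilon\langle p_S,|L_lg|\rangle$. The same holds under condition 2. Indeed, $L_lg$ depends on at most $m+2\Delta+1$ variables, and every assignment to $t$ free variables has $p_S$-probability at least $\kappa^t$, so the relevant marginal has relative error at most $\varepsilon$. Now $|L_lg|\le q_l$ and $p_S\le p/\kappa$ give (4).

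*Manipulating the child.* We have $L_{-j}k_j^2=2k_jL_{-j}k_j+\Gamma$, where strictness gives
$$\Gamma(x)=\sum_{i\in\mathrm{Pa}(j)}\sum_yq_i(x,y)\big(k_j(y)-k_j(x)\big)^2\ge\delta^2\sum_{i\in\mathrm{Pa}(j)}q_i(x).$$
Apply (4) with $S=\{j\}$ and $g=k_j^2$. Since $k_jp_j=p$ and $p_j\ge p$, we get
$$\delta^2b_j\le\frac\varepsilon\kappa b_j+2\sum_{i\in\mathrm{Pa}(j)}|\langle p,L_ik_j\rangle|.\tag{5}$$

*Manipulating a parent.* For $i\in\mathrm{Pa}(j)$, write $L_{-i}(k_ik_j)=k_iL_{-i}k_j+H$, where
$$H(x)=\sum_{l\in\mathrm{Pa}(i)}\sum_yq_l(x,y)\,k_j(y)\big(k_i(y)-k_i(x)\big).$$
Since $p=k_ip_i$,
$$\langle p,L_ik_j\rangle=\langle p,Lk_j\rangle-\langle p_i,L_{-i}(k_ik_j)\rangle+\langle p_i,H\rangle .$$
By (4), the first two terms have absolute values at most $\frac\varepsilon\kappa(a_j+b_j)$ and $\frac\varepsilon\kappa(a_j+b_j+b_i)$. The third has absolute value at most $b_i/\kappa$. Hence
$$|\langle p,L_ik_j\rangle|\le\frac2\kappa\big(\varepsilon(a_j+b_j)+b_i\big).\tag{6}$$

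*Induction.* Inequalities (5) and (6) give
$$\kappa\delta^2b_j\le\varepsilon b_j+4\Delta\varepsilon(a_j+b_j)+4\sum_{i\in\mathrm{Pa}(j)}b_i .$$
Assume that $b_i\le K\varepsilon a_i$ for all $i<j$. Then the last sum is at most $K\varepsilon b_j$. Since $1+4\Delta\le K$,
$$\kappa\delta^2b_j\le5K\varepsilon b_j+4\Delta\varepsilon a_j\le\tfrac12\kappa\delta^2b_j+4\Delta\varepsilon a_j .$$
This gives $b_j\le K\varepsilon a_j$.

*The range.* Let $i$ be the first variable on a longest path. Then $a_i\le(K\varepsilon)^d\Lambda$. Under either condition, $X_i$ changes with frequency at most $2a_i$, and it has a value $v$ with $\kappa/2\le\pi(X_i=v)\le1/2$. Start the system from $\pi$ conditioned on $X_i=v$. The probability that $X_i$ has changed by time $t$ is at most $4a_it/\kappa$. At $t=t_{\rm mix}$ this probability is at least $1/4$. Hence $t_{\rm mix}\ge\kappa/(16a_i)$. □

**Theorem 4 (depth)** *Fix a strict network of depth $d\ge1$. Let $R(\varepsilon)$ be the infimum of the range over all systems on which the network has error at most $\varepsilon$ for every $|S|\le1$. Then*
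$$R(\varepsilon)=\Theta(\varepsilon^{-d})\qquad\text{as }\varepsilon\to0 .$$
*The same holds if the error is bounded on all manipulations.*

**Proof:** Error $\varepsilon$ implies condition 1 of Theorem 3 with $\kappa^{-n}\varepsilon$ in place of $\varepsilon$. This gives the lower bound.

For the upper bound, let $h(j)$ be the length of a longest path ending at $j$. Redraw $X_j$ from $k_j$ at rate $\rho^{h(j)}$, where $\rho\ge1$. By Theorem 2, the error on every manipulation is at most $C/\rho$. Also $\Lambda\le\rho^d$.

Couple two runs by using the same clocks and random numbers. Once they agree on the variables before $j$, they agree on $j$ from its next tick onward. So they coalesce in expected time at most $n$, and $t_{\rm mix}\le4n$. Take $\rho=C/\varepsilon$. □

### 5.3 Models of Lower Resolution

For an arc $i\to j$, hold all other variables fixed. Consider the total variation distance between the predicted distribution $k_ik_j$ and the product of its two marginals. The *strength* of the arc is the maximum of this distance over the held values. It is always positive.

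**Theorem 5 (hidden states)** *Consider a system with hidden states, and a network with an arc $i\to j$ of strength at least $D>0$. Fix all clock rates except $\theta_j$.*

1. *The network is exact on all manipulations for at most finitely many values of $\theta_j$.*
2. *Suppose that mechanisms $i$ and $j$ are $\alpha$-forgetful. Suppose that the error on all manipulations stays at most $\varepsilon\le D/8$ when the rate of $j$ varies over $[\theta_j/2,\theta_j]$. Then*
$$\theta_j/\theta_i\ge c\,\big(\log(1/\varepsilon)\big)^{c'},$$
*where $c,c'>0$ depend only on $\alpha$ and $D$.*

The constants do not depend on the number of hidden states. If the hypotheses of part 2 hold along a path of length $d$, its clock rates therefore span a factor of at least $\big(c(\log(1/\varepsilon))^{c'}\big)^d$.

**Proof:** Hold the other variables at values that attain the strength, and work in the two-mechanism system. After rescaling time, its generator is
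$$L^s=(P_i-I)+s(P_j-I),$$
where $s$ is the ratio of the two rates. Its stationary distribution $\mu^s$, including hidden states, is a rational function of $s$ by Cramer's rule.

Let $\phi_0$ be the indicator of the set where $p=k_ik_j$ exceeds the product of its marginals. Put
$$\phi(x_i,x_j)=\phi_0(x_i,x_j)-\sum_{x_i'}k_i(x_i')\phi_0(x_i',x_j),\qquad F(s)=\langle\mu^s,\phi\rangle-\langle p,\phi\rangle .$$
Then $|\phi|\le1$ and $\langle p,\phi\rangle\ge D$. For each fixed $x_j$, the function $\phi$ has mean zero under $k_i$.

*Slow children.* Apply (2) with the full states of mechanisms $i$ and $j$ as the two blocks. It shows that the visible marginal of $\mu^s$ is within $2s\tau_i$ of $\mu^s(x_j)\pi_j$ in norm. Neither $\tau_i$ nor $\pi_j$ depends on $s$. If $\pi_j$ is within total variation $\varepsilon$ of $k_i$, it follows that
$$|F(s)|\ge D-2s\tau_i-2\varepsilon.\tag{7}$$

If the network is exact for some rate, then (7) holds with $\varepsilon=0$. So $F$ is a nonzero rational function. Exactness requires $F(s)=0$, which proves part 1.

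*Complex speeds.* Assume now that both mechanisms are $\alpha$-forgetful, and let $s\le1$. Couple two runs by using the same clocks and resets. They coalesce when a reset of $j$ is followed, at the next tick, by a reset of $i$. Resets of $j$ occur at rate $\alpha s$, and each is followed in this way with probability at least $\alpha/2$. The expected coalescence time is thus at most
$$\frac2\alpha\Big(\frac1{\alpha s}+1\Big)\le\frac4{\alpha^2s}.$$
Hence $G=\int_0^\infty e^{tL^s}dt$ has norm at most $4/(\alpha^2s)$ on measures of zero mass.

The perturbation series [Schweitzer, 1968]
$$\mu^{s+u}=\sum_{l\ge0}\mu^s\big(u(P_j-I)G\big)^l$$
therefore converges, with norm at most 2, for complex $|u|\le\alpha^2s/16$. The identity holds because the sum has mass one and is annihilated by $L^{s+u}$. For $s\ge1$, exchange the two mechanisms and use $1/s$. We conclude that $F$ is holomorphic, with $|F|\le3$, on the sector $|\arg s|<\alpha^2/16$.

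*Propagation of smallness.* Put $s_0=\theta_j/\theta_i$ and $s_1=\alpha D/8$. Since $\tau_i\le1/\alpha$, inequality (7) gives $|F|\ge D/2$ on $(0,s_1]$. By hypothesis, $|F|\le2\varepsilon\le D/4$ on the interval $E=[s_0/2,s_0]$. So $s_1<s_0/2$.

Let $\omega$ be the harmonic measure of $E$, seen from $s_1$, in the sector slit along $E$. The two-constants theorem [Ransford, 1995] says that a holomorphic function bounded by $M$ on a domain, and by $m\le M$ on a part of the boundary of harmonic measure $\omega$, is bounded there by $M(m/M)^\omega$. Thus
$$D/2\le3\,(2\varepsilon/3)^\omega,\qquad\text{so}\qquad\omega\le\frac{\log(6/D)}{\log(1/\varepsilon)}.$$

In the coordinate $\log s$, the domain is a strip whose width depends only on $\alpha$, with a slit of length $\log2$ on its axis. The harmonic measure of the slit is bounded below on the axis within distance 1 of the slit. Harnack's inequality along the rest of the axis gives $\omega\ge c_1(s_1/s_0)^{C_1}$, with $c_1$ and $C_1$ depending only on $\alpha$. Comparing the two bounds on $\omega$ proves part 2. □

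The last theorem shows that the exceptional speeds really occur. With tuning, hidden states remove every constraint.

**Theorem 6 (tuning)** *For each $S$ and $x_S$, let $Q^*_S$ be an arbitrary positive distribution of $x_{-S}$. There is a system with hidden states, with all clock rates equal to 1 and all mechanisms $\eta$-forgetful for some $\eta>0$, such that $\pi_S=Q^*_S$ for every $S$.*

**Proof:** Let $\mathcal B$ be a closed ball of normalized families $Q$ about $Q^*$, small enough that all entries are bounded away from zero. We build a system for each $Q\in\mathcal B$ and $\eta\le1/2$. The constants below are uniform in both.

Mechanism $i$ keeps a register for each $j\ne i$. The register holds *blank*, *moved*, or a value of $x_j$. At a tick, with probability $\eta$, the mechanism blanks its registers and sets $x_i$ to a fixed value. Otherwise it takes two steps.

1. Each blank register records the current $x_j$. Each register holding a value different from $x_j$ becomes *moved*.
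2. It redraws $x_i$ from $Q_{\hat S}(x_i\mid x_{-i})$, where $\hat S$ is the set of $j\ne i$ not marked *moved*.

The resets make the system ergodic. Manipulate $S$, and let $i$ be free. In equilibrium, mechanism $i$ never marks a held variable.

For a free $j\neq i$, let $u$ be the probability that $j$ is unmarked. Consider one unit of time. With probability at least some $c>0$, the ticks of the two mechanisms are $i,j,i$ in this order, none is a reset, and $x_j$ changes. This marks $j$. A mark is erased with probability at most $\eta$. Hence $u\le(1-c)u+\eta$, and $u\le\eta/c$.

So with probability $1-O(\eta)$, every free mechanism has $\hat S=S$. Let $L^Q$ be the generator of the Gibbs sampler for $Q_S$. Stationarity, applied to functions of the visible variables, gives $\|\pi_SL^Q\|=O(\eta)$. The rates of $L^Q$ are bounded below and $Q_SL^Q=0$, so $\|\pi_S-Q_S\|=O(\eta)$.

The family $\Pi(Q)=(\pi_S)_S$ is continuous in $Q$. For small $\eta$, the map $Q\mapsto Q^*+Q-\Pi(Q)$ sends $\mathcal B$ into itself. By Brouwer's theorem it has a fixed point, and there $\Pi(Q)=Q^*$. □

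## 6 Discussion

For fluctuating equilibria, the two factors identified by Dash and Druzdzel have precise roles. At full resolution, the postulate holds only as a limit, and a generic network of depth $d$ needs $d+1$ separated time scales to approach it. At lower resolution it can hold exactly, but only at exceptional speeds.

Their question about limited temporal information also has an answer in this setting. By Theorem 3, one number per variable, the frequency with which it changes, can show that a strict network must mispredict. If the dynamics are known to follow the graph, Theorem 2 shows that separated speeds are also sufficient. With unknown feedback they are not sufficient, as the case $u\ne0$ of Section 3.1 shows.

### 6.1 The Reach of the Assumptions

Our theorems do not concern rest points with frozen errors, so they do not subsume the results of Dash and Druzdzel. They do show how much the assumption of frozen errors contributes. By Theorem 5, if a deep network with strong arcs is sufficiently accurate without tuning, then the speeds are exponentially spread or some mechanisms rarely forget their state. We also treat snapshots rather than the time averages of Fisher [1970].

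Strictness cannot be dropped from Theorem 4. Let $X_j=(A_j,B_j)$, where the $B_j$ are independent coins and $A_j$ depends only on $B_{j-1}$. The graph on the $X_j$ is a long chain. The graph on the components has depth one, so range $O(1/\varepsilon)$ suffices.

Theorem 1 fails if the mechanisms share a clock. Let $X$, $Y_1$ and $Y_2$ take values $\pm1$. At each step, redraw them simultaneously and independently, with means $xy_1/2$, $0$ and $x(1+2y_1)/4$. In equilibrium, $X$ is fair, $Y_1$ is an independent fair coin, and $E[Y_2\mid X]=X/4$. Holding $X$ gives the same conditional distribution, and holding $Y=(Y_1,Y_2)$ leaves $X$ fair. So the network $X\to Y$ is exact.

### 6.2 Future Directions

Three questions remain open. What replaces the depth in Theorem 4 for networks that are not strict? Is there an analogue of Theorem 3 for nonlinear diffusions? Finally, the factor per arc in Theorem 5 is only a power of $\log(1/\varepsilon)$, against $1/\varepsilon$ at full resolution. Finding the best factor as a function of the number of hidden states would determine how resolution trades against time.
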